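# On Superoptimal Solutions to Constrained Total Variation Problems in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum cut problems on planar graphs with vertex costs of arbitrary sign and a fixed number of linear side constraints. They include the two-dimensional trust-region subproblems of integer optimal control with total variation regularization, as well as planar minimum bisection. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm that meets each constraint up to an $\varepsilon$-fraction of its range and returns an objective value *at most the optimal value*. This removes the loss in cost from the planar bisection scheme of Fox, Klein, and Mozes. It also yields trust-region steps with the full optimal predicted reduction that exceed the radius by at most an $\varepsilon$-fraction of the domain. In three dimensions no such scheme exists unless SAT has randomized subexponential algorithms.

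## 1 Introduction

Our starting point is the integer program

$$
\min_d\ c^Td+\alpha\operatorname{TV}(x+d)\quad\text{s.t.}\quad x+d\in\Xi^{N\times M},\quad \|d\|_1\le\Delta. \tag{TR-IP}
$$

Here $\Xi$ is a finite set of consecutive integers, $x\in\Xi^{N\times M}$, $\alpha>0$, and $\operatorname{TV}$ sums the absolute differences along the edges of the $N\times M$ grid. The trust-region method of Leyffer and Manns [11] solves such a program in every iteration. In one dimension this is a shortest-path problem [16].

For two dimensions, Manns and Severitt [12] reduce minimum bisection on grid graphs with holes [14] to (TR-IP) and conjecture strong NP-hardness. They also show that vertex solutions of the linear relaxation have at most one fractional component. That component may cover the whole grid. Their rounding guarantee is therefore conditional on the capacity that the rounded step uses, and it was often void in their experiments. Later work uses augmentation heuristics [17] or branch and bound [1].

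Approximating the cut value within a factor $1+\varepsilon$ does not resolve this difficulty. The trust-region method needs the predicted reduction

$$
pr(d)=\alpha\operatorname{TV}(x)-\alpha\operatorname{TV}(x+d)-c^Td,
$$

which can be arbitrarily small compared with its three terms. We therefore allow no error in the objective and put all tolerance into the constraints. A tolerance on the radius is customary for continuous trust-region subproblems [13].

The closest earlier result is due to Fox, Klein, and Mozes [6], following work on planar quotient cuts and separators [15, 7]. For an undirected planar graph with one nonnegative weight function and no vertex costs, they compute a bipartition with imbalance $\varepsilon$ whose cost is at most $1+\varepsilon$ times the bisection width.

**Contribution.** We replace the factor $1+\varepsilon$ by $1$. We also allow directed capacities, vertex costs of both signs, and any fixed number of signed weight functions (Theorem 1). For (TR-IP) this gives a guarantee that holds for every instance (Corollary 3). We then show that the result does not extend to three dimensions, under a standard complexity assumption (Theorem 3).

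The main new tool is Theorem 2. It eliminates arbitrarily many small components of an unknown solution at no cost, by a fixed-point argument over the Lagrange multipliers.

Several ingredients are borrowed. Dynamic programming over self-overlapping triangulated polygons in a straight-line drawing is used by Biedl et al. [3]. Fixing variables without increasing the objective is the persistency principle [4]. Patching Lagrangian solutions, also by topological arguments, is known from budgeted matching [2, 8]. Cheaply enclosed regions are preprocessed, in a different way, in [6].

**Structure of the remainder.** Section 2 states the main theorem and derives its consequences. Section 3 constructs sequences of small improving changes. Section 4 combines such sequences for different multipliers. Section 5 completes the algorithm, and Section 6 treats three dimensions. We conclude in Section 7.

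**Notation.** We write $[m]=\{1,\dots,m\}$ and $w(S)=\sum_{v\in S}w(v)$. All data are rational, and $L$ is their encoding length.

## 2 The constrained cut problem

A *cut function* on a simple graph $G=(V,E)$ with $n$ vertices has the form

$$
f(S)=c(S)+\sum_{u\in S,\ v\notin S}a_{uv},\qquad S\subseteq V,
$$

where $c\in\mathbb Q^V$, $a_{uv}\ge0$, and $a_{uv}=0$ unless $uv\in E$. We do not require $a_{uv}=a_{vu}$. Cut functions are submodular, and they are additive on disjoint sets that no edge joins. One minimum cut computation minimizes $f$ over the subsets of a given set.

**Theorem 1.** *Fix $k\in\mathbb N$ and a rational $\varepsilon\in(0,1]$. Given a cut function $f$ on a planar graph and weights $w_1,\dots,w_k\in\mathbb Q^V$, one can compute in deterministic time $n^{O(k^22^k/\varepsilon)}L^{O(k)}$ a list $\mathcal L$ of subsets of $V$ with the following property. For every $A\subseteq V$ there is $S\in\mathcal L$ with*

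$$
f(S)\le f(A)\qquad\text{and}\qquad |w_i(S)-w_i(A)|\le\varepsilon\|w_i\|_1\quad\text{for all } i\in[k].
$$

The proof occupies Sections 3 to 5. Selecting the cheapest member of $\mathcal L$ in a given weight window strengthens [6, Theorem 1.3] as follows.

**Corollary 1.** *Fix $\varepsilon>0$. Consider a planar graph with nonnegative edge costs and nonnegative vertex weights of total $W$, in which some vertex set has weight $bW$. In polynomial time one can find a set with weight in $[(b-\varepsilon)W,(b+\varepsilon)W]$ whose cut costs no more than the cut of any set of weight $bW$.*

Next we pass to integer-valued controls $y\in\{0,\dots,m\}^V$. For convex functions $\varphi^i_v$ given by their values, and for $\alpha_{uv}\ge0$, put

$$
J(y)=\sum_v\varphi^0_v(y_v)+\sum_{uv\in E}\alpha_{uv}|y_u-y_v|,\qquad H_i(y)=\sum_v\varphi^i_v(y_v).
$$

Let $R_i=\sum_v\sum_{t\in[m]}|\varphi^i_v(t)-\varphi^i_v(t-1)|$.

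**Corollary 2.** *Fix $k$ and $\varepsilon>0$, and let $G$ be planar. Suppose that $\min\{J(y): H_i(y)\le b_i,\ i\in[k]\}$ is feasible with optimal value $J^*$. Then a control $y$ with $J(y)\le J^*$ and $H_i(y)\le b_i+\varepsilon R_i$ for all $i$ can be found in polynomial time.*

*Proof.* We use the decomposition into level sets, see [9]. Take $m$ disjoint copies of $G$, with capacity $\alpha_{uv}$ in both directions on each edge. This graph is planar. Give the $t$-th copy $(v,t)$ of $v$ the cost $\varphi^0_v(t)-\varphi^0_v(t-1)$ and the weights $\varphi^i_v(t)-\varphi^i_v(t-1)$. Then $\|w_i\|_1=R_i$.

For an optimal $y^*$, the set $A=\{(v,t):t\le y^*_v\}$ satisfies $f(A)=J^*-J(0)$ and $w_i(A)=H_i(y^*)-H_i(0)$.

For an arbitrary set $S$, let $y^S_v$ count the copies of $v$ in $S$. Increments of convex functions are nondecreasing, and $|y^S_u-y^S_v|$ is at most the number of copies in which $S$ separates $u$ and $v$. Hence

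$$
J(y^S)-J(0)\le f(S),\qquad H_i(y^S)-H_i(0)\le w_i(S).
$$

Return the best $y^S$ with $S\in\mathcal L$ that meets the relaxed constraints. ∎

Let $pr^*(\Delta)$ be the optimal predicted reduction in (TR-IP). The choice $H_1(y)=\|y-x\|_1$ has $R_1=(|\Xi|-1)NM$, which gives the following result.

**Corollary 3.** *Fix $\Xi$ and $\varepsilon>0$. In polynomial time one can compute a step $d$ with*

$$
x+d\in\Xi^{N\times M},\qquad pr(d)\ge pr^*(\Delta),\qquad \|d\|_1\le\Delta+\varepsilon NM.
$$

*If $\Delta\ge\varepsilon NM$, one can also compute a feasible step with $pr(d)\ge pr^*(\Delta-\varepsilon NM)$.*

**Remark 1.** A fixed radius in function space corresponds to $\Delta=\beta NM$ with $\beta$ independent of the mesh. Using the tolerance $\varepsilon\beta$ gives the full predicted reduction within the radius $(1+\varepsilon)\Delta$, in time polynomial in the number of cells.

## 3 Fixings and light sets

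### 3.1 Normalization and drawing

We may assume that $f$ has integer data and that $\|w_i\|_1=1$ for all $i$. We add at least one vertex with zero cost and weight, and edges with zero capacity, so that $G$ is a simple plane triangulation with $n\ge4$. Let $o$ be one of the added vertices. Removing the added vertices from a set changes neither its cost nor its weights. Put

$$
\eta=\frac{\varepsilon}{20k},\qquad \tau=2^{-k}\eta,\qquad \mu(v)=\frac1n\Big\lceil n\sum_i|w_i(v)|\Big\rceil .
$$

We call $\mu(S)$ the *mass* of $S$, and we call $S$ *light* if $\mu(S)\le\tau$. Note that $|w_i(v)|\le\mu(v)$ and $\mu(V)\le k+1$.

The dual graph $G^*$ is simple, cubic, and 3-connected. Draw it with straight edges so that the face of $o$ is unbounded and no three nodes are collinear. A perturbed grid drawing [5] achieves this with coordinates of polynomial length. The closed face of $v$ is its *cell*. In the interior of each bounded cell choose a point $\rho_v$ that lies on no line through two nodes. All *segments* and *triangles* below have their corners at nodes of $G^*$.

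### 3.2 Patches

**Definition 1.** A *fixing* is a pair $\pi=(Z,Y)$ of disjoint subsets of $V$ with $o\in Y$. The vertices in $U(\pi)=V\setminus(Z\cup Y)$ are *free*. The fixing acts on sets by

$$
\pi[S]=(S\cup Z)\setminus Y.
$$

A set $S$ *respects* $\pi$ if $\pi[S]=S$. A fixing $(Z',Y')$ *extends* $\pi$ if $Z\subseteq Z'$ and $Y\subseteq Y'$.

**Definition 2.** Let $\pi$ be a fixing. A segment is *admissible* if it is an edge of $G^*$ or its relative interior meets no cell of a free vertex. A *patch* is a set of triangles with disjoint interiors such that:

1. its adjacency graph, which joins triangles with a common side, is connected and has at most one cycle;
2. every side that belongs to only one of its triangles is admissible.

The *content* of a patch consists of the free vertices $v$ with $\rho_v$ in one of its triangles. A set is *plain* for $\pi$ if it is empty or the content of a patch.

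Fixing more vertices keeps segments admissible. Thus, if $C$ is plain for $\pi$ and $\pi'$ extends $\pi$, then $C\cap U(\pi')$ is plain for $\pi'$.

We need an auxiliary lemma, whose proof is in Appendix A.

**Lemma 1.** *Given a fixing $\pi$ and a cut function $g$ on $G[U(\pi)]$, a polynomial-time algorithm either finds a light set $D\subseteq U(\pi)$ with $g(D)<0$, or correctly reports that $g(C)\ge0$ for all light plain sets $C$.*

### 3.3 Descent sequences

For $\lambda\in\mathbb Q^k$ let $f_\lambda=f+\sum_i\lambda_iw_i$. For a fixing $(Z,Y)$ with free set $U$, define for $D\subseteq U$

$$
g^+(D)=f_\lambda(Z\cup D)-f_\lambda(Z),\qquad g^-(D)=f_\lambda\big((Z\cup U)\setminus D\big)-f_\lambda(Z\cup U).
$$

Both are cut functions on $G[U]$, the second with reversed capacities.

The *descent sequence* $\pi_0,\dots,\pi_r$ for $\lambda$ starts at a given fixing $\pi_0$. At each step we apply Lemma 1 to the current functions $g^+$ and $g^-$. If neither call returns a set, we stop. Otherwise we take one returned set and let $D$ minimize the corresponding function over its subsets. We add $D$ to $Z$ in the case of $g^+$, and to $Y$ in the case of $g^-$. Each $D$ is light and nonempty, so $r\le n$.

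**Definition 3.** Let $S$ respect $\pi_0$, and put $U_0=U(\pi_0)$. An *island* of $S$ is a light set $C$, plain for $\pi_0$, that is a union of components of $G[U_0\cap S]$ or a union of components of $G[U_0\setminus S]$. *Flipping* it replaces $S$ by $S\triangle C$. A set $A$ that respects $\pi_0$ *reduces to $B$ under $\pi_0$* if a sequence of flips leads from $A$ to $B$.

The number of flips is not restricted, so $A$ and $B$ may have very different weights.

**Lemma 2.** *The descent sequence for $\lambda$ has the following properties.*

*(a) If $S$ respects $\pi_0$, then $f_\lambda(\pi_j[S])\le f_\lambda(S)$ for all $j$.*

*(b) If $A$ reduces to $B$ under $\pi_0$, then $f_\lambda(\pi_r[B])\le f_\lambda(A)$.*

*Proof.* (a) Let $\pi_j=(Z,Y)$ have free set $U$, and put $S'=\pi_j[S]$. Then $Z\subseteq S'\subseteq Z\cup U$. If the next step adds $D$ to $Z$, submodularity for $S'$ and $Z\cup D$ gives

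$$
f_\lambda(S'\cup D)-f_\lambda(S')\le g^+(D)-g^+(D\cap S')\le0.
$$

If it adds $D$ to $Y$, submodularity for $S'$ and $(Z\cup U)\setminus D$ gives

$$
f_\lambda(S'\setminus D)-f_\lambda(S')\le g^-(D)-g^-(D\setminus S')\le0.
$$

The claim follows by induction on $j$.

(b) Let $U$ and $g^\pm$ belong to $\pi_r$, and let $C$ be an island of a set $S$. The set $C\cap U$ is light and plain for $\pi_r$, so $g^\pm(C\cap U)\ge0$ by the stopping rule. If $C\subseteq S$, no edge joins $C\cap U$ to $(S\cap U)\setminus C$. Additivity of $g^+$ gives

$$
f_\lambda(\pi_r[S])-f_\lambda(\pi_r[S\triangle C])=g^+(C\cap U)\ge0.
$$

If $C\cap S=\emptyset$, the same identity holds with $g^-$. Summing over the flips yields $f_\lambda(\pi_r[B])\le f_\lambda(\pi_r[A])$. Now apply (a). ∎

## 4 Relaxation of the constraints

By Lemma 2, the descent sequence compensates for all flips in the Lagrangian objective, whatever the multiplier. We now choose the multiplier so that the weights are restored as well. The final fixing can jump when $\lambda$ changes, so we interpolate with initial parts of the sequences for neighbouring multipliers.

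**Theorem 2.** *Given a fixing $\pi_0$, one can compute in time $n^{O(2^k)}(L/\tau)^{O(k)}$ a list $\Lambda(\pi_0)$ of fixings that extend $\pi_0$ and have the following property. Whenever $A$ reduces to $B$ under $\pi_0$, some $\pi\in\Lambda(\pi_0)$ satisfies*

$$
f(\pi[B])\le f(A)\qquad\text{and}\qquad |w_i(\pi[B])-w_i(A)|\le10\eta\quad\text{for all }i\in[k].
$$

*Proof.* **The list.** For $t\in\mathbb Z$ put $\psi(t)=\operatorname{sign}(t)\big((1+\tau)^{|t|}-1\big)$. Then

$$
|\psi(t\pm1)-\psi(t)|\le\tau\big(|\psi(t)|+1\big). \tag{1}
$$

To $z\in\mathbb Z^k$ we assign the multiplier $\lambda(z)=(\psi(z_1),\dots,\psi(z_k))$ and its descent sequence from $\pi_0$.

Let $\Gamma=\|c\|_1+\sum_{u,v}a_{uv}$, so that any two values of $f$ differ by at most $\Gamma$. Let $T$ be the least positive integer with $\eta\psi(T)\ge\Gamma+1$. Both $T$ and the encoding lengths of $\psi(-T),\dots,\psi(T)$ are polynomial in $L/\tau$.

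Applying several fixings that extend $\pi_0$ in succession amounts to a single fixing that extends $\pi_0$, in which later values overwrite earlier ones. The list $\Lambda(\pi_0)$ consists of all compositions obtained in the following way. Choose a unit lattice cube in $[-T,T]^k$. For each of its corners choose one member of that corner's descent sequence. Apply these members in the lexicographic order of the corners. There are at most $(2T)^k(n+1)^{2^k}$ choices.

**Interpolation.** For $z\in\mathbb Z^k$ and $t\in(0,1]$, let $\pi^{z,t}$ be the last member of the sequence for $z$ that has fixed mass at most $t\mu(V)$ in addition to $\pi_0$. Put $\pi^{z,0}=\pi_0$. Then $\pi^{z,1}$ is the final member. Since each step fixes a light set, $\pi^{z,t}$ and $\pi^{z,t'}$ differ on a set of mass at most $|t-t'|\mu(V)+\tau$.

For $s\in\mathbb R^k$ define

$$
t_z(s)=\max\big\{0,\min\{1,\,2-2\|s-z\|_\infty\}\big\}.
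$$

Call $z$ *active* at $s$ if $t_z(s)>0$. The active points are corners of one unit lattice cube, so there are at most $2^k$ of them. Let $\pi^s$ be the lexicographic composition of the fixings $\pi^{z,t_z(s)}$ over the active points, and put $S(s)=\pi^s[B]$. For $s\in[-T,T]^k$ we have $\pi^s\in\Lambda(\pi_0)$.

Let $\delta=\tau/(2k+2)$ and $\|s-s'\|_\infty\le\delta$. At most $2^{k+1}$ points are active at $s$ or $s'$. For each of them the two fixings differ on mass at most $2\delta(k+1)+\tau=2\tau$. Therefore

$$
\mu\big(S(s)\triangle S(s')\big)\le4\eta.
$$

Let $\Phi_i(s)$ be the mean of the bounded, piecewise constant function $w_i(S(\cdot))$ over $s+[-\delta,\delta]^k$. Then $\Phi_i$ is continuous, and

$$
|\Phi_i(s)-w_i(S(s))|\le4\eta. \tag{2}
$$

**The Lagrangian estimate.** Given $s$, choose $z\in\mathbb Z^k$ with $\|s-z\|_\infty\le\frac12$, and put $\lambda=\lambda(z)$. Since $t_z(s)=1$, the fixing $\pi^s$ fixes every vertex that $\pi^{z,1}$ fixes. Hence

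$$
S(s)=\pi^s[B']\qquad\text{with}\quad B'=\pi^{z,1}[B].
$$

Lemma 2(b) gives $f_\lambda(B')\le f_\lambda(A)$.

Now apply the fixings that compose $\pi^s$ to $B'$, one at a time. All intermediate sets respect $\pi_0$. By Lemma 2(a), the fixing of an active point $z'$ does not increase $f_{\lambda(z')}$. It changes each weight by at most $1$, and $\|z-z'\|_\infty\le1$. By (1), it therefore increases $f_\lambda$ by at most

$$
\|\lambda-\lambda(z')\|_1\le\tau(\|\lambda\|_1+k).
$$

Writing $e_i=w_i(S(s))-w_i(A)$ and summing over the active points, we obtain

$$
f(S(s))-f(A)+\sum_i\lambda_ie_i\le\eta(\|\lambda\|_1+k). \tag{3}
$$

**The fixed point.** Put $\chi(t)=\max\{-1,\min\{1,2t\}\}$ and

$$
F_i(s)=\Phi_i(s)-w_i(A)-6\eta\,\chi(s_i).
$$

The map that sends $s$ to the projection of $s+F(s)$ onto $[-T,T]^k$ is continuous. By Brouwer's theorem it has a fixed point $s$ in this cube. There $F_i(s)=0$ if $|s_i|<T$, while $F_i(s)\ge0$ if $s_i=T$ and $F_i(s)\le0$ if $s_i=-T$.

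Take $z$, $\lambda$, and $e$ for this $s$. If $\lambda_i>0$, then $s_i\ge\frac12$, so $\chi(s_i)=1$ and $F_i(s)\ge0$. By (2), $e_i\ge2\eta$. In the same way, $\lambda_i<0$ implies $e_i\le-2\eta$. Thus $\sum_i\lambda_ie_i\ge2\eta\|\lambda\|_1$, and (3) yields

$$
f(S(s))-f(A)\le k\eta-\eta\|\lambda\|_1<1-\eta\|\lambda\|_1. \tag{4}
$$

Since $f$ is integer-valued, $f(S(s))\le f(A)$.

If $|s_i|=T$ for some $i$, then $\eta\|\lambda\|_1\ge\Gamma+1$, and (4) contradicts the choice of $\Gamma$. Hence $F(s)=0$, and (2) gives $|e_i|\le6\eta+4\eta$ for all $i$. The fixing $\pi^s$ has the required properties. ∎

**Remark 2.** The fixed point depends on the unknown set $A$, but the list does not. The algorithm never computes a fixed point.

## 5 Structure of the boundary and the algorithm

We apply Theorem 2 twice. The first application leaves a set with few boundary curves. After a constant number of triangles has been fixed, all that remains of this set consists of islands, and the second application removes them.

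The *boundary* of $S\subseteq V\setminus\{o\}$ consists of the edges of $G^*$ that separate a cell in $S$ from a cell outside $S$. Since $G^*$ is cubic, the boundary is a union of disjoint cycles. These divide the plane into *regions*. The cells of a region lie all in $S$ or all outside $S$, and membership alternates across each cycle.

Each bounded region is a polygon with holes. A polygon with $m$ corners and $h$ holes has a triangulation with $m+2h-2$ triangles and $m+3h-3$ diagonals. Its adjacency graph is connected and thus has cycle rank $h$.

**Lemma 3.** *Under the fixing $(\emptyset,\{o\})$, every $A\subseteq V\setminus\{o\}$ reduces to a set $B$ with at most $2\mu(V)/\tau$ boundary cycles.*

*Proof.* A triangulation of a bounded region with at most one hole is a patch, because its unshared sides are edges of $G^*$. If the vertex set of such a region is light, it is therefore an island. Flipping it removes the boundary cycles of the region and creates no new ones. We flip such islands until none is left, and call the result $B$.

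The bounded regions of $B$ form a forest under nesting, with one child for each hole. Every region with at most one child has mass greater than $\tau$, so there are at most $\mu(V)/\tau$ of these. The number of regions with two or more children is at most the number of leaves. Finally, every cycle is the outer boundary of exactly one bounded region. ∎

For a set $\mathcal Q$ of triangles, let $V(\mathcal Q)$ contain the vertices whose cells meet the interior of a triangle in $\mathcal Q$. For $\pi=(Z,Y)$ put

$$
\pi+\mathcal Q=\big(Z\cup(V(\mathcal Q)\setminus Y),\,Y\big).
$$

**Lemma 4.** *Let $B\subseteq V\setminus\{o\}$ have at most $2\mu(V)/\tau$ boundary cycles. There is a set $\mathcal Q$ of at most $3\mu(V)/\tau$ triangles such that, for every fixing $\pi$, the set $\pi[B]$ reduces to $(\pi+\mathcal Q)[\emptyset]$ under $\pi+\mathcal Q$.*

*Proof.* Triangulate all regions whose cells belong to $B$. The cycle rank of the adjacency graph is the total number of their holes. Deleting at most $2\mu(V)/\tau$ triangles therefore leaves a forest.

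Give each triangle the mass of the vertices $v$ whose point $\rho_v$ it contains, and root the forest. While some subtree has mass greater than $\tau$, take a lowest such subtree, delete its root, and set the rest of it aside. This deletes at most $\mu(V)/\tau$ further triangles. Let $\mathcal Q$ contain all deleted triangles. The other triangles form trees $\mathcal T_1,\dots,\mathcal T_m$, each of mass at most $\tau$.

All triangles are covered by cells of $B$, so $V(\mathcal Q)\subseteq B$. Hence $\pi[B]$ respects $\pi+\mathcal Q$. In the rest of the proof, "free" refers to $\pi+\mathcal Q$.

We claim that each $\mathcal T_j$ is a patch. Consider an unshared side that is not an edge of $G^*$. It is a diagonal shared with a triangle of $\mathcal Q$. Suppose that its relative interior meets the cell of $v$. Since no three nodes are collinear, the diagonal then passes through the interior of that cell. So the cell meets the interior of the adjoining triangle of $\mathcal Q$, and $v$ is not free. The side is therefore admissible.

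The contents $C_1,\dots,C_m$ of these patches are light and plain, and they partition the free vertices of $B$. It remains to show that no edge joins two of them.

Let $u,v\in B$ be free and adjacent, and let $O$ be the interior of the union of their cells. The set $O$ is connected and lies in the interior of a triangulated region. It contains no corner of the triangulation and meets no triangle of $\mathcal Q$. Different patches $\mathcal T_j$ intersect only in corners, so $O$ lies in one patch. Thus $u$ and $v$ belong to the same $C_j$.

We can therefore flip $C_1,\dots,C_m$ in turn, and the result is $(\pi+\mathcal Q)[\emptyset]$. ∎

**Algorithm 1** (computation of $\mathcal L$)

1. Normalize the instance and draw $G^*$ as in Subsection 3.1.
2. For every $\pi\in\Lambda((\emptyset,\{o\}))$ and every set $\mathcal Q$ of at most $3(k+1)/\tau$ triangles, compute $\Lambda(\pi+\mathcal Q)$.
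3. Output $\pi'[\emptyset]$ for every fixing $\pi'$ in one of the lists $\Lambda(\pi+\mathcal Q)$.

*Proof of Theorem 1.* There are $O(n^3)$ triangles, and hence $n^{O(k/\tau)}=n^{O(k^22^k/\varepsilon)}$ sets $\mathcal Q$. Together with Theorem 2, this gives the running time.

Let $A$ be a set of original vertices. Take $B$ from Lemma 3 and $\mathcal Q$ from Lemma 4. By Theorem 2, there is $\pi\in\Lambda((\emptyset,\{o\}))$ such that $A'=\pi[B]$ satisfies

$$
f(A')\le f(A),\qquad |w_i(A')-w_i(A)|\le10\eta.
$$

By Lemma 4, $A'$ reduces to $B'=(\pi+\mathcal Q)[\emptyset]$ under $\pi+\mathcal Q$. A second application of Theorem 2 gives $\pi'\in\Lambda(\pi+\mathcal Q)$ such that $S=\pi'[B']$ satisfies

$$
f(S)\le f(A'),\qquad |w_i(S)-w_i(A')|\le10\eta.
$$

Since $\pi'$ extends $\pi+\mathcal Q$, we have $S=\pi'[\emptyset]\in\mathcal L$. The total error in each weight is at most $20\eta\le\varepsilon$. ∎

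## 6 Hardness in three dimensions

We use the following consequence of Khot's quasi-random PCP [10]. For every $\theta>0$ there are $q\in\mathbb N$, constants $\gamma_1>\gamma_0\ge0$, and a bounded-error randomized reduction with running time $2^{O(\nu^\theta)}$ on SAT instances of size $\nu$. It produces sets $E_1,\dots,E_m\subseteq[r]$, with $r$ even, such that each element lies in at most $qm/r$ of them, and:

- if the instance is satisfiable, some subset of size $r/2$ contains at least $\gamma_1m$ of the sets;
- otherwise, every subset of size $r/2$ contains at most $\gamma_0m$ of them.

The sets are the verifier's tuples of $q$ queries, each query being uniformly distributed. One has $\gamma_1=(1-O(1/q))2^{1-q}$ and $\gamma_0=2^{-q}+2^{-20q}$.

**Theorem 3.** *Consider (TR-IP) on three-dimensional grids with $\Xi=\{0,1\}$ and $x=0$. Suppose that for every $\varepsilon>0$ a polynomial-time algorithm finds a binary step with at most the optimal objective value and with $\|d\|_1\le\Delta+\varepsilon n$, where $n$ is the number of cells. Then SAT has a bounded-error randomized algorithm with running time $2^{O(\nu^\theta)}$ for every $\theta>0$.*

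*Proof.* Fix $\theta$ and apply the reduction. Put $\varepsilon=(\gamma_1-\gamma_0)/(10q)$ and $\sigma=\lceil5m/\varepsilon\rceil>2m$. We use the grid $\{0,\dots,\sigma+1\}\times[\sigma]\times[2r]$, which has $n\le4r\sigma^2$ cells.

*Sheet* $i\in[r]$ is $\{2,\dots,\sigma+1\}\times[\sigma]\times\{2i\}$. *Tree* $t\in[m]$ consists of the line $\{0\}\times\{2t\}\times[2r]$ and, for each $i\in E_t$, the cell $(1,2t,2i)$ and the *port* $(2,2t,2i)$. Every grid edge between two of these cells belongs to exactly one sheet or tree.

Set $\alpha=\frac12$ and give all remaining cells the cost $4$. Resetting such a cell to $0$ lowers both the objective and $\|d\|_1$. So we only consider steps that vanish on these cells.

Let $\kappa_i$ be the number of cut edges in sheet $i$, and let $\zeta_t$ be the number of components of $\{d=0\}$ in tree $t$. With sums over the cells and edges of that tree,

$$
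\zeta_t=\sum_v(1-d_v)-\sum_{uv}(1-d_u)(1-d_v)
=\sum_v(1-d_v)+\sum_{uv}\Big(\frac{|d_u-d_v|+d_u+d_v}{2}-1\Big).
$$

Edges to the remaining cells contribute only linear terms to $\operatorname{TV}(d)$. We can thus choose the costs on sheets and trees so that the objective equals

$$
J(d)=\tfrac12\sum_i\kappa_i+\sum_t\zeta_t
$$

up to a known constant. Put $\Delta=r\sigma^2/2+3rm$.

In the satisfiable case, let $I$ be a subset of size $r/2$ that contains at least $\gamma_1m$ of the sets. Set the sheets in $I$ and the trees with $E_t\subseteq I$ to $1$, and all other cells to $0$. This step is feasible and has $J(d)\le(1-\gamma_1)m$.

Conversely, suppose that $J(d)\le(1-\gamma_1)m$ and $\|d\|_1\le\Delta+\varepsilon n$. Then $\sum_i\kappa_i\le2m<\sigma$. Hence each sheet $i$ has a line in the second coordinate direction on which $d$ has a constant value $b_i$. Every row of the sheet that crosses this line and contains the other value has a cut edge. So at most $\kappa_i\sigma$ cells of the sheet differ from $b_i$.

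A port of tree $t$ that differs from $b_i$ is joined to the constant line by two edge-disjoint paths, along rows $2t$ and $2t-1$. The paths of different ports are disjoint, so sheet $i$ has at most $\kappa_i/2$ such ports.

Let $I=\{i:b_i=1\}$. If $E_t\not\subseteq I$, then $\zeta_t\ge1$ or some port of tree $t$ differs from the value $b_i$ of its sheet. Therefore at most $J(d)$ sets are not contained in $I$, and $I$ contains at least $\gamma_1m$ sets.

From $|I|\sigma^2-2m\sigma\le\Delta+4\varepsilon r\sigma^2$ we get $|I|\le r/2+5\varepsilon r$. Shrinking or enlarging $I$ to size $r/2$ loses at most $5\varepsilon qm$ sets, which leaves more than $\gamma_0m$. This is impossible in the unsatisfiable case.

Comparing the value returned by the algorithm with $(1-\gamma_1)m$ therefore decides the instance. ∎

## 7 Conclusion

In two dimensions, any fixed tolerance in a fixed number of constraints is enough to reach the optimal objective value in polynomial time. In three dimensions this fails under the stated assumption, already for one constraint.

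The result has two limitations. First, the tolerance is relative to the size of the domain. It gives the radius $(1+\varepsilon)\Delta$ in polynomial time only when $\Delta/(NM)$ is bounded below. Second, the exponent grows with $1/\varepsilon$, so Algorithm 1 is not a practical replacement for an integer programming solver. We do not know whether the tolerance can be made $\varepsilon\Delta$ for all radii, or whether the exponent can be made independent of $\varepsilon$. We make no claim about the complexity of solving (TR-IP) exactly.

## Appendix A. Proof of Lemma 1

Write $g(D)=\hat c(D)+\sum_{u\in D,\,v\in U(\pi)\setminus D}\hat a_{uv}$. For a triangle $\Theta$, let $\hat c(\Theta)$ and $\mu(\Theta)$ be the sums over the free vertices $v$ with $\rho_v\in\Theta$. For a directed admissible segment $(p,q)$, put $\ell(p,q)=\hat a_{uv}$ if it is an edge of $G^*$ with a free cell $u$ on its left and a free cell $v$ on its right. Otherwise put $\ell(p,q)=0$.

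We use formal sums of directed segments, with $(q,p)=-(p,q)$. For a multiset $\mathcal T$ of triangles, $\partial\mathcal T$ is the sum of their counterclockwise sides.

A *certificate* is a pair $(\mathcal T,\mathcal E)$, where $\mathcal E$ is a multiset of directed admissible segments with $\partial\mathcal T=\sum\mathcal E$. Its triangles may overlap. Its mass is $\sum_{\Theta\in\mathcal T}\mu(\Theta)$, and its cost is

$$
\sum_{\Theta\in\mathcal T}\hat c(\Theta)+\sum_{e\in\mathcal E}\ell(e).
$$

**From certificates to sets.** Let $h$ count the triangles of $\mathcal T$ that cover a generic point. When a segment $(p,q)$ is crossed from right to left, $h$ increases by the coefficient of $(p,q)$ in $\partial\mathcal T$. No admissible segment enters the interior of a free cell, so $h$ has a constant value $h_v\ge0$ on each free cell $v$.

If free cells $u$ and $v$ lie to the left and right of an edge $(p,q)$ of $G^*$, then $h_u-h_v$ is at most the multiplicity of $(p,q)$ in $\mathcal E$. The level sets $D_t=\{v\in U(\pi):h_v\ge t\}$ thus satisfy

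$$
\sum_{t\ge1}g(D_t)=\sum_v\hat c_vh_v+\sum_{u,v}\hat a_{uv}\max\{h_u-h_v,0\}\le\text{cost},
\qquad
\sum_{t\ge1}\mu(D_t)=\text{mass}.
$$

A certificate with negative cost and mass at most $\tau$ therefore yields a light set $D_t$ with $g(D_t)<0$.

**From patches to certificates.** A patch with content $C$, together with its unshared counterclockwise sides, is a certificate of mass $\mu(C)$. On free cells, $h$ is the indicator of $C$. Each unshared side has coefficient $1$. If such a side has free cells $u$ on its left and $v$ on its right, then $u\in C$ and $v\notin C$. Hence the cost is at most $g(C)$.

**The search.** It remains to minimize the cost, subject to mass at most $\tau$, over a class of certificates that includes all patches. Fix a directed segment $e$, not necessarily admissible. We define $(p,q)$-*fans* of type $j\in\{0,1\}$ recursively.

- If $(p,q)$ is admissible, then $(\emptyset,\{(p,q)\})$ is a $(p,q)$-fan of type $0$.
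- The pair $(\emptyset,\emptyset)$ is an $e$-fan of type $1$.
- Let $p,r,q$ be a counterclockwise triangle. Adding it to the union of a $(p,r)$-fan of type $j_1$ and an $(r,q)$-fan of type $j_2$ gives a $(p,q)$-fan of type $j_1+j_2$, provided that $j_1+j_2\le1$.

By induction, a $(p,q)$-fan of type $j$ satisfies

$$
\partial\mathcal T=\sum\mathcal E+j\,e-(p,q).
$$

So every $e$-fan of type $1$ is a certificate. If $(q,p)$ is admissible, a $(p,q)$-fan of type $0$ becomes a certificate when $(q,p)$ is added to $\mathcal E$.

Every patch arises in one of these two ways. If its adjacency graph is a tree, root it at a triangle with an unshared side $(q,p)$. This exhibits a $(p,q)$-fan of type $0$. Otherwise, cut the unique cycle at a shared side, which appears as $(q,p)$ in one triangle and as $(p,q)$ in another. Root the resulting tree at the first triangle and take $e=(p,q)$. This exhibits an $e$-fan of type $1$.

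The graph $G^*$ has fewer than $2n$ nodes, so summing angles shows that a patch has at most $4n$ triangles. Masses are multiples of $1/n$. We compute a cheapest fan for every choice of $e$, $(p,q)$, type, mass up to $\tau$, and number of triangles up to $4n$, in increasing order of that number. This takes polynomial time. If a resulting certificate has negative cost, we return a level set with negative value. Otherwise $g(C)\ge0$ for every light plain set $C$. ∎
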